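# Free initial conditions in time-dependent spatial regression with PDE penalization: a Müntz criterion and an interpolation front

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-dependent spatial regression with PDE penalization estimates a surface evolving on a planar domain from signals recorded on $n$ fixed subdomains, called beams. It takes the initial condition as known. We ask what happens when the initial condition is estimated together with the surface. The operator is fixed, with Dirichlet conditions, coefficients analytic inside the domain and a transport term of gradient type.

For generic smooth beams, exact solutions of the PDE approximate arbitrary $n$-tuples of signals if and only if the reciprocals of the distinct eigenvalues have a divergent sum. The criterion does not depend on $n$. When it holds, we restrict the initial condition to the modes with eigenvalue at most $N$ and let $N$ and the time horizon grow. For a dense set of beam shapes and almost every admissible displacement, the fit to bounded uniformly continuous data then develops a front. It interpolates the data up to an explicit time $\tau_N$ and agrees with the usual fit afterwards. For a simple spectrum and diffusion tensor $\mathbf K$,
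$$\tau_N\sim\frac{\log N}{2\pi n}\int_\Omega(\det \mathbf K)^{-1/2}.$$
For the heat equation on a disc, the approximation property also holds for almost every pointwise design.

## 1 Introduction

In this work we study the role of the initial condition in the time-dependent Spatial Regression with PDE penalization (SR-PDE) introduced by Azzimonti [3, Chapter 3]; see also [1]. The method reconstructs the blood velocity on a carotid section from the mean velocities recorded, continuously in time, on a few ultrasound beams. It minimizes a least squares term plus the misfit of a parabolic equation $\partial_tf+Lf=0$, among the surfaces with a prescribed initial value.

That value is not measured. In [3, Section 3.7] it is obtained from a separate stationary fit. It would be natural to leave it free and let the whole record determine it. Every exact solution then has zero penalty, so the question is how much of the data exact solutions can explain.

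We show that in the plane they typically explain all of it (Theorem 1). If only the modes with eigenvalue at most $N$ are allowed, they explain an initial stretch of the record, of length $\tau_N$, and nothing after it (Theorem 2). Theorem 1 concerns generic beams and assumes that the reciprocals of the distinct eigenvalues have a divergent sum, a condition which is also necessary. Theorem 2 makes the same assumption and holds for a dense set of beam shapes and almost every admissible displacement. Both hold for each operator satisfying Assumption 1 below, which covers the operator used in [3]. The operator is never perturbed, and no gap between its eigenvalues is required.

For one beam that sees every eigenvalue, these are statements about the exponentials $e^{-\mu_kt}$, and they belong to the classical theory around Müntz's theorem [5, 12]. Planar domains are the borderline case, since $\sum1/\mu_k$ diverges logarithmically. Micu and Zuazua [13] derived from such a divergence the lack of null controllability of fractional heat equations with one scalar control.

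For several beams one has vector exponentials $e^{-\mu_kt}\mathbf v_k$, and completeness depends on the directions $\mathbf v_k$. The closest earlier work is that of Avdonin and Ivanov [2]. They study such families through Blaschke–Potapov products, as we do. They prove that parabolic equations in dimension at least two are not null controllable with finitely many scalar controls. This shows that the family is too large to be minimal. It does not show that the family fills all $n$ channels, nor how the modes are shared among them. Our main step is to prove that they are shared equally, up to a summable error.

Other approximation theorems for parabolic equations use the freedom of an unbounded domain [7] or of a boundary control [4]. Neither is available here. Eigenfunction expansions have been used for spatio-temporal regression in [11].

The paper is organized as follows. Section 2 describes the model and states the main results. Section 3 bounds from below the number of zeros, in a generalized sense, of a filter that annihilates many modes. Section 4 constructs beams to which this bound applies. Section 5 locates the front, and Section 6 derives the properties of the estimator. Section 7 treats pointwise data on a circular section.

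## 2 Model for areal data with free initial condition

Let $\Omega\subset\mathbb R^2$ be a bounded connected domain with $C^\infty$ boundary, and let
$$Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+cf,\qquad f|_{\partial\Omega}=0 .$$

**Assumption 1.** *The coefficients are $C^\infty$ on $\bar\Omega$ and real analytic in $\Omega$. The tensor $\mathbf K$ is symmetric and positive definite on $\bar\Omega$, $c\ge0$, and $\mathbf b=\mathbf K\nabla\varphi$ for some $\varphi\in C^\infty(\bar\Omega)$.*

The operator of the velocity field application in [3] is, up to a constant factor,
$$\mathbf K=\mathbf x^\perp(\mathbf x^\perp)^T+\kappa_1\mathbf x\mathbf x^T+\kappa_2(R^2-|\mathbf x|^2)\mathbf I,\qquad \mathbf b=\beta\mathbf x,\qquad c=0, \tag{1}$$
with $\kappa_1,\kappa_2>0$ and $\Omega\subset\{|\mathbf x|<R\}$. It satisfies Assumption 1, because $\mathbf K^{-1}\mathbf b$ is a radial field.

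Under Assumption 1, $L$ is self-adjoint in $L^2(\Omega,e^{-\varphi}d\mathbf x)$. Let $0<\mu_1\le\mu_2\le\dots$ be its eigenvalues and $\phi_k$ real orthonormal eigenfunctions. Set $V_N=\operatorname{span}\{\phi_k:\mu_k\le N\}$, with the norm of this weighted space. Weyl's law gives
$$\dim V_N\sim\frac{|\Omega|_{\mathbf K}}{4\pi}N,\qquad |\Omega|_{\mathbf K}=\int_\Omega(\det\mathbf K)^{-1/2}. \tag{2}$$

A *configuration* is an $n$-tuple of beams $D_1,\dots,D_n$. These are domains with $C^\infty$ boundary whose closures are disjoint and contained in $\Omega$. With the $C^\infty$ topology on the boundaries, configurations form a Baire space. A *displacement* translates each $D_i$ by a vector $\mathbf y_i$. It is *admissible* if it gives a configuration and can be reached continuously from zero while each closed beam stays in $\Omega$.

The areal functional [3, (3.11)], with zero forcing term, is
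$$\bar J_T(f)=\int_0^T|\mathcal Of(t)-\mathbf z(t)|^2dt+\lambda\int_0^T\!\!\int_\Omega(\partial_tf+Lf)^2,\qquad (\mathcal Of)_i=|D_i|^{-1/2}\int_{D_i}f .$$
Here $\lambda>0$, and $z_i$ is $|D_i|^{1/2}$ times the mean value recorded on $D_i$. It is minimized over surfaces in $L^2(0,T;H^2\cap H^1_0)\cap H^1(0,T;L^2)$.

**Problem 1.** *Find $\hat f_N$ minimizing $\bar J_T(f)$ under the sole constraint $f(0)\in V_N$.*

A solution exists, and its residual $\mathbf r_N=\mathbf z-\mathcal O\hat f_N$ is unique (Section 6). We write $\mathbf r^0$ for the residual of the estimator of [3], in which $f(0)$ is a prescribed element of $H^1_0(\Omega)$.

Set $\mathbf v_k=(\int_{D_i}\phi_k)_{i=1}^n$. Up to a constant factor in each component, the signals of the exact solutions starting in $V_N$ form the space
$$\mathcal T_N=\operatorname{span}\{e^{-\mu_kt}\mathbf v_k:\mu_k\le N\}.$$
A configuration is *interpolating* if $\bigcup_N\mathcal T_N$ is dense in $L^2(0,T)^n$ for every $T>0$.

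**Assumption 2.** *$\sum1/\mu=\infty$, where $\mu$ runs over the distinct eigenvalues of $L$.*

By (2), Assumption 2 holds whenever the multiplicities are bounded. Thus it holds for the Laplacian on a generic domain [16] and on a disc (Section 7). It fails for $L=-\frac14(1+|\mathbf x|^2)^2\Delta$ on the unit disc. This is the Laplacian of a hemisphere, with eigenvalues $k(k+1)$.

**Theorem 1.** *Let Assumption 1 hold and let $n\ge1$.*

*(a) If Assumption 2 fails, then $\bigcup_N\mathcal T_N$ is not dense in $L^2(0,T)^n$, for any configuration and any $T$.*

*(b) If Assumption 2 holds, the interpolating configurations form a dense $G_\delta$ set.*

*(c) For an interpolating configuration, any $T,\lambda>0$ and any $\mathbf z\in L^2(0,T)^n$, we have $\bar J_T(\hat f_N)\to0$ as $N\to\infty$. Moreover $\|\hat f_N(0)\|\to\infty$, unless $\mathbf z$ is the signal of an exact solution with initial value in $L^2(\Omega)$.*

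To describe the transition, let $d(\mu)$ be the multiplicity of the eigenvalue $\mu$ and define
$$\tau_N=\frac2n\sum_{\mu\le N}\frac{\min(d(\mu),n)}{\mu},$$
the sum running over distinct eigenvalues. Assumption 2 means that $\tau_N\to\infty$. If no multiplicity exceeds $n$, then (2) gives
$$\tau_N\sim\frac{|\Omega|_{\mathbf K}}{2\pi n}\log N .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is a dense set of configurations such that each of them, and almost every admissible displacement of each of them, is interpolating and has the following property. Let $\mathbf z:[0,\infty)\to\mathbb R^n$ be bounded and uniformly continuous, let $\lambda,\theta>0$, and take $T=\theta\tau_N$. Then, as $N\to\infty$,*
$$\frac1T\int_0^T\big|\mathbf r_N(t)-\mathbf 1_{\{t>\tau_N\}}\,\mathbf r^0(t)\big|^2dt\longrightarrow0 .$$

The position of the front thus depends neither on the data nor on $\lambda$. The theorem applies in particular to a periodic signal observed over many heartbeats.

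## 3 Filters that annihilate many modes

A function $\mathbf a\in L^2(0,\infty)^n$ annihilates $\mathcal T_N$ when its Laplace transform $\mathbf A$ satisfies
$$\mathbf A(\mu_k)\cdot\mathbf v_k=0\qquad\text{for }\mu_k\le N.$$
The dot always denotes the bilinear product. For $n=1$, each such condition with $\mathbf v_k\neq0$ is a zero of $\mathbf A$. For $n>1$, zeros are replaced by the Riesz measure $\nu_{\mathbf A}=\frac1{2\pi}\Delta\log|\mathbf A|$. In this section we show that $m$ conditions with vectors in general position force a mass close to $m/n$. The potential theory we use can be found in [15].

### 3.1 Energy of the nodes

Let $G(x,y)=\log|(1-x\bar y)/(x-y)|$ be the Green function of the unit disc $\mathbb D$. For real points,
$$G(\tanh\xi,\tanh\xi')=\gamma(\xi-\xi'),\qquad\gamma(\xi)=\log\coth|\xi| .$$

Let $X=(x_1,\dots,x_m)$ be a family of points of $(-1,1)$ in which no value is repeated more than $n$ times. The *energy* of a colouring of $X$ with $n$ colours is the sum of $G(x_k,x_l)$ over the pairs $k<l$ of equal colour. Let $E(X)$ be the least energy. The next proof uses the fact that even spacing is optimal for convex interactions on a line, an idea found in [8].

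**Lemma 1.** *$E(X)$ is finite. If $Y$ is a finite subset of $(-1,1)$ disjoint from $X$, then*
$$E(X\cup Y)-E(X)\ge\sum_{y\in Y}\Big(\frac1n\sum_kG(y,x_k)-2\max_kG(y,x_k)\Big).$$

*Proof.* The function $\gamma$ is convex on $(0,\infty)$ and vanishes at infinity together with its derivative. Hence $\gamma(\xi)=\int_0^\infty(h-|\xi|)_+\gamma''(h)\,dh$. Also, $(h-|\xi-\xi'|)_+$ is the Lebesgue measure of the set of $a$ for which $[a,a+h]$ contains $\xi$ and $\xi'$. Therefore there is a positive measure $\Pi$ on intervals such that
$$G(x,y)=\Pi\{I:x,y\in I\}.$$

Let $\Psi(s)$ be the least number of pairs of equal colour among $s$ points, so that $\Psi(s+1)-\Psi(s)=\lfloor s/n\rfloor$. Let $s_X(I)$ count the points of $X$ in $I$. Every colouring has energy at least $\int\Psi(s_X)\,d\Pi$. Colouring the points cyclically in increasing order gives equality on every interval at once. It also gives different colours to equal points. So $E(X)=\int\Psi(s_X)\,d\Pi<\infty$, and
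$$E(X\cup Y)-E(X)\ge\int s_Y\lfloor s_X/n\rfloor\,d\Pi\ge\int s_Y\Big(\frac{s_X}n-\mathbf 1_{\{s_X\ge1\}}\Big)d\Pi .$$
An interval that contains $y$ and meets $X$ contains the nearest node on the left or on the right of $y$. These intervals have measure at most $2\max_kG(y,x_k)$. □

### 3.2 Volumes

Let $e_x(\zeta)=\sqrt{1-x^2}/(1-x\zeta)$ be the normalized reproducing kernel of the Hardy space $H^2(\mathbb D)$. For $\mathbf v_1,\dots,\mathbf v_m\in\mathbb C^n$, set
$$\mathcal V(X,\mathbf v)=\big\|e_{x_1}\mathbf v_1\wedge\dots\wedge e_{x_m}\mathbf v_m\big\| .$$
This is the volume spanned by these vectors in $H^2(\mathbb D)^n$. Cauchy's determinant gives the scalar case:
$$\|e_{x_1}\wedge\dots\wedge e_{x_m}\|=\exp\Big(-\sum_{k<l}G(x_k,x_l)\Big). \tag{3}$$

**Lemma 2.** *(a) If $|\mathbf v_k|\le M$ for all $k$, then $\mathcal V(X,\mathbf v)\le(nM)^me^{-E(X)}$.*

*(b) Given $\mathbf v^0_k\in\mathbb R^n$ and $\rho>0$, there are $\mathbf v_k\in\mathbb R^n$ with $|\mathbf v_k-\mathbf v_k^0|\le\rho$ and $\mathcal V(X,\mathbf v)\ge(\rho/2)^me^{-E(X)}$.*

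*Proof.* Let $\mathbf e_1,\dots,\mathbf e_n$ be the canonical basis. For a colouring $i(\cdot)$, formula (3) shows that $\bigwedge_ke_{x_k}\mathbf e_{i(k)}$ has norm $e^{-\text{energy}}$. Expanding each $\mathbf v_k$ in this basis proves (a).

For (b), take an optimal colouring. By multilinearity,
$$\rho^m\bigwedge_ke_{x_k}\mathbf e_{i(k)}=\sum_{\delta\in\{0,1\}^m}\pm\bigwedge_ke_{x_k}\big(\mathbf v_k^0+\delta_k\rho\,\mathbf e_{i(k)}\big).$$
One of the $2^m$ terms has the required norm. □

### 3.3 Mass of the Riesz measure

**Lemma 3.** *Let $\ell,\Lambda,M\ge1$, $1\le m\le e^\ell$ and $|x_k|\le\tanh\ell$. Let $\mathbf v_k\in\mathbb R^n$ satisfy $|\mathbf v_k|\le M$ and*
$$\log\mathcal V(X,\mathbf v)\ge-E(X)-m\Lambda .$$
*If $\mathbf A\not\equiv0$ is holomorphic near $\bar{\mathbb D}$ and $\mathbf A(x_k)\cdot\mathbf v_k=0$ for all $k$, then*
$$\nu_{\mathbf A}(\mathbb D)\ge\frac mn-C\big(\ell^2+\sqrt{m\ell\Lambda}\big),$$
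*where $C$ depends only on $n$ and $M$.*

*Proof.* Divide $\mathbf A$ by the scalar outer function with modulus $|\mathbf A|$ on $\partial\mathbb D$. This changes neither $\nu_{\mathbf A}$ nor the conditions at the nodes. Afterwards $|\mathbf A|=1$ almost everywhere on the circle, and
$$\log|\mathbf A(y)|=-\int_{\mathbb D}G(y,\cdot)\,d\nu_{\mathbf A}.$$
Multiplication by $\mathbf A$ is now an isometry of $H^2$ into $(H^2)^n$. Its range is orthogonal to every $e_{x_k}\mathbf v_k$.

Take distinct real points $y_1,\dots,y_p$ that are neither nodes nor zeros of $\mathbf A$, and set $\mathbf w_l=\mathbf A(y_l)/|\mathbf A(y_l)|$. The projection of $e_{y_l}\mathbf w_l$ on $\mathbf AH^2$ is $|\mathbf A(y_l)|\,e_{y_l}\mathbf A$. Projections do not increase volumes, so (3) gives
$$\mathcal V\big(X\cup Y,(\mathbf v,\mathbf w)\big)\ge\mathcal V(X,\mathbf v)\prod_l|\mathbf A(y_l)|\prod_{l<l'}e^{-G(y_l,y_{l'})}.$$
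We bound the left side by Lemma 2(a) and then apply Lemma 1:
$$\sum_l\log|\mathbf A(y_l)|\le\sum_{l<l'}G(y_l,y_{l'})-\sum_l\Big(\frac1n\sum_kG(y_l,x_k)-2\max_kG(y_l,x_k)\Big)+m\Lambda+C(m+p). \tag{4}$$

Now take $y_l=\tanh\xi_l$, with the $\xi_l$ independent and uniform on $[-2\ell,2\ell]$. Set $W=(4\ell)^{-1}\int_{\mathbb R}\gamma$, which is a constant multiple of $1/\ell$. We use three estimates.

- For every $\zeta\in\mathbb D$, $\mathbb E\,G(y_l,\zeta)\le W$. Indeed $\zeta=\tanh(\xi+i\eta)$ with $|\eta|<\pi/4$, and $|\coth(u+i\eta)|\le\coth|u|$ for real $u$.
- For every node, $\mathbb E\,G(y_l,x_k)\ge W(1-Ce^{-2\ell})$, because $\gamma(\xi)\le Ce^{-2|\xi|}$ for $|\xi|\ge1$.
- $\mathbb E\max_kG(y_l,x_k)\le\gamma(1/m)+\frac m{4\ell}\int_{-1/m}^{1/m}\gamma\le C\ell$.

Taking expectations in (4) and dividing by $pW$, we obtain
$$\nu_{\mathbf A}(\mathbb D)\ge\frac mn-\frac p2-C\ell^2-\frac{Cm\ell\Lambda}p .$$
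Choose $p=\lceil\sqrt{m\ell\Lambda}\,\rceil$. □

## 4 Regular configurations of beams

For each eigenvalue $\mu$ we *select* $\min(d(\mu),n)$ of the indices $k$ with $\mu_k=\mu$. By (2), we can choose $a_j\in[j^{24},j^{24}+1]$ at distance at least $c/a_j$ from the spectrum. Let $\Delta_j$ be the open disc with diameter $(a_j,a_{j+1})$. These discs are disjoint.

*Block $j$* consists of the selected indices with $\mu_k\in\Delta_j$. Their number is $m_j\le Ca_j$. The affine map of $\Delta_j$ onto $\mathbb D$ sends the corresponding eigenvalues to a family $X_j$. Write $E_j=E(X_j)$, and let $\mathcal V_j$ be the volume $\mathcal V(X_j,\mathbf v)$ formed with the vectors of the block. Empty blocks are ignored.

A configuration is *regular* if, for all large $j$,
$$\log\mathcal V_j\ge-E_j-m_ja_j^{3/4}. \tag{5}$$

The $\mathbf v_k$ are uniformly bounded, and the nodes of $X_j$ are at distance at least $c/a_j^2$ from $\pm1$. So for a regular configuration Lemma 3 applies with $\ell=2\log a_j$ and $\Lambda=a_j^{3/4}$. For $j$ large, every $\mathbf A\not\equiv0$ that is holomorphic in the right half-plane and satisfies $\mathbf A(\mu_k)\cdot\mathbf v_k=0$ on block $j$ has
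$$\nu_{\mathbf A}(\Delta_j)\ge\frac{m_j}n-\varepsilon_j,\qquad\text{where }\ \varepsilon_j=Ca_j^{7/8}\sqrt{\log a_j},\qquad\sum_j\frac{\varepsilon_j}{a_j}<\infty. \tag{6}$$

**Proposition 1.** *Under Assumption 1, there is a dense set of configurations such that each of them, and almost every admissible displacement of each of them, is regular.*

We use three known properties of $\psi\in V_N$, for $N$ large.

- **(S1)** For each nonempty open $\omega\subset\Omega$, $\|\psi\|\le e^{C\sqrt N}\|\psi\|_{L^2(\omega)}$. This is the spectral inequality of Lebeau–Robbiano and Jerison–Lebeau [9, 10]. For operators with a density see [6]. The term $c$ is removed by dividing by the positive solution of $Lh=0$, $h|_{\partial\Omega}=1$.
- **(S2)** Each compact subset of $\Omega$ has a complex neighbourhood, independent of $N$, to which $\psi$ extends holomorphically with $|\psi|\le Ce^{\sqrt N}\|\psi\|$. This is interior analyticity [14], applied to the solution $\cosh(\sigma\sqrt L)\psi$ of the elliptic equation $\partial_\sigma^2U=LU$.
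- **(S3)** For each $q$, $\|\psi\|_{C^q(\bar\Omega)}\le N^{C_q}\|\psi\|$, by elliptic regularity.

### 4.1 Perturbation of one beam

Suppose that, in suitable Cartesian coordinates, a beam coincides near the origin with $\{y<h_0(x)\}$, where $h_0$ is a polynomial and $h_0(0)=0$. Write $\tilde\psi(x,y)=\psi(x,h_0(x)+y)$.

For $j$ large, let $\chi_j$ be a cutoff with values in $[0,1]$. It is supported in $J_j=(\frac1{j+1},\frac1j)$, equals $1$ on the middle half of $J_j$, and satisfies $\|\chi_j\|_{C^q}\le C_qj^{2q}$. With $N=a_{j+1}$, define
$$h_j(x)=\alpha\,\chi_j(x)\sin(Nx),\qquad\alpha=e^{-\log^2N}.$$
For each $q$, the norms $\|h_j\|_{C^q}$ are summable. These small oscillations make the boundary sensitive to every element of $V_N$.

**Lemma 4.** *Let $j$ be large, and let $(\delta_k)_{\mu_k\le N}$ be a real vector of Euclidean norm at most $e^{-3N^{0.6}}$. There is a smooth $\eta$ supported in $J_j$, with $\|\eta\|_{C^q}\le N^{C_q}e^{-N^{0.6}}$ for all $q$, such that*
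$$\int_{J_j}\int_{h_j(x)}^{h_j(x)+\eta(x)}\tilde\phi_k(x,y)\,dy\,dx=\delta_k\qquad\text{whenever }\mu_k\le N.$$

*Proof.* We first show that, for $\psi\in V_N$ with $\|\psi\|=1$,
$$\max|\tilde\psi(x,h_j(x))|\ge e^{-N^{0.55}}, \tag{7}$$
the maximum being taken over the middle half of $J_j$.

By (S2) and (S1), there is $r\in(0,1/2]$ such that $|\tilde\psi|\le Ce^{\sqrt N}$ on the closed bidisc of radius $8r$, and $\max_{[-r,r]^2}|\tilde\psi|\ge e^{-C\sqrt N}$.

Suppose that a holomorphic function $F$ is bounded by $M$ on $|\zeta|\le8r$. Suppose also that it is bounded by $\epsilon$ at $d$ points of $[-r,r]$ with mutual distances at least $\delta$. Lagrange interpolation with Hermite's remainder gives
$$|F|\le d\,\epsilon\,\delta^{-d}+2^{1-d}M\qquad\text{on }[-r,r]. \tag{8}$$

Let $d_1=\lceil\sqrt N\log^4N\rceil$ and $d_2=\lceil\sqrt N\log N\rceil$, and assume that (7) fails. The interval $J_j$ has length of order $N^{-1/12}$. Hence, on its middle half, $h_j$ takes each of the values $\alpha i/d_2$, $1\le i\le d_2$, at $d_1$ points spaced by $2\pi/N$. Applying (8) in $x$, we find $|\tilde\psi|\le2^{-d_1/2}$ on the $d_2$ corresponding horizontal segments. Applying (8) in $y$, with $\delta=\alpha/d_2\ge e^{-2\log^2N}$, we find $|\tilde\psi|\le2^{-d_2/2}$ on $[-r,r]^2$. This contradicts the lower bound, and (7) follows.

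By (7) and (S3), every $\psi\in V_N$ satisfies
$$\int\chi_j(x)\,\tilde\psi(x,h_j(x))^2dx\ge e^{-N^{0.6}}\|\psi\|^2. \tag{9}$$
Set $\eta_\psi(x)=\chi_j(x)\tilde\psi(x,h_j(x))$, and define $\Phi:V_N\to V_N$ by
$$\langle\Phi(\psi),\psi'\rangle=\int_{J_j}\int_{h_j}^{h_j+\eta_\psi}\tilde\psi'\,dy\,dx$$
for small $\psi$. Then $\Phi(0)=0$, and $D\Phi(0)$ is the symmetric operator with quadratic form (9). By (S3), $\|D\Phi(\psi)-D\Phi(0)\|\le N^C\|\psi\|$.

By the contraction principle, the image of the ball of radius $\frac12N^{-C}e^{-N^{0.6}}$ contains the ball of radius $\frac14N^{-C}e^{-2N^{0.6}}$. The latter radius exceeds $e^{-3N^{0.6}}$. The bounds on $\eta=\eta_\psi$ follow from (S3). □

### 4.2 Proof of Proposition 1

*Construction.* After an arbitrarily small change, each beam has a polynomial boundary arc as in Section 4.1. On each of these $n$ arcs, add $\sum_{j\ge j_0}h_j$ to the graph. We then treat $j=j_0,j_0+1,\dots$ in turn.

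At step $j$, apply Lemma 2(b) to the current vectors of block $j$, with $\rho=e^{-a_j^{2/3}}$. For $j$ large, $\rho\sqrt{m_j}\le e^{-3a_{j+1}^{0.6}}$. Lemma 4 therefore realizes the required change by modifying each arc over $J_j$. It does so while leaving unchanged all other $\mathbf v_k$ with $\mu_k\le a_{j+1}$.

The intervals $J_j$ are disjoint, so earlier steps do not affect the hypothesis of Lemma 4. Later steps do not alter block $j$. The modifications converge in $C^\infty$, and their sum tends to zero as $j_0\to\infty$. We obtain a dense set of configurations with
$$\log\mathcal V_j\ge-E_j-2m_ja_j^{2/3}\qquad(j\ge j_0). \tag{10}$$
These configurations are regular.

*Displacements.* Fix one of them. Let $\mathcal Y\subset\mathbb R^{2n}$ be the component containing zero of the set of translations that keep each closed beam in $\Omega$. Let $\mathcal Y'\subset\mathcal Y$ be compact and connected, with $0\in\mathcal Y'$.

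By (S2), the vectors $\mathbf v_k(\mathbf y)$ extend holomorphically to a fixed complex neighbourhood of $\mathcal Y'$, where $|\mathbf v_k|\le Ce^{\sqrt{\mu_k}}$. Thus
$$u_j(\mathbf y)=\frac{\log\mathcal V_j(\mathbf y)+E_j}{m_ja_j^{2/3}}-1$$
is plurisubharmonic there. For $j$ large, $u_j\le0$ by Lemma 2(a), and $u_j(0)\ge-3$ by (10).

If $u\le0$ is subharmonic on $|\zeta|<2$, the Riesz decomposition and Harnack's inequality give $\int_{-1}^1|u|\le C|u(0)|$. Apply this on the complex lines through zero with real direction. Polar coordinates then bound $u_j$ in $L^1$ of a real ball around zero, uniformly in $j$. Repeating the argument along a finite chain of overlapping balls gives $\int_{\mathcal Y'}|u_j|\le C$.

The subset of $\mathcal Y'$ where (5) fails therefore has measure at most $Ca_j^{-1/12}\le Cj^{-2}$. The Borel–Cantelli lemma and an exhaustion of $\mathcal Y$ conclude the proof. □

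## 5 The interpolation front

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let the configuration be regular.*

*(i) There is $C$ such that, for all $N$, all $\mathbf u\in\mathcal T_N$ and all $t\ge\tau_N+C$,*
$$|\mathbf u(t)|\le Ce^{-\mu_1(t-\tau_N)/2}\|\mathbf u\|_{L^2(0,\infty)}.$$

*(ii) For each $\epsilon\in(0,1)$ there are numbers $\delta_N\to0$ such that every $\mathbf z\in H^1_0(0,(1-\epsilon)\tau_N)^n$, extended by zero, satisfies*
$$\operatorname{dist}_{L^2(0,\infty)}(\mathbf z,\mathcal T_N)\le\delta_N\|\mathbf z\|_{H^1}.$$

*Proof.* Let $H^2_+$ be the Hardy space of the right half-plane, and let
$$G_+(\mu,\zeta)=\frac12\log\Big(1+\frac{4\operatorname{Re}\mu\operatorname{Re}\zeta}{|\mu-\zeta|^2}\Big)$$
be the Green function of the half-plane. Set
$$\Theta_N(\mu)=\frac1n\sum G_+(\mu,\mu_k),$$
the sum running over the selected indices with $\mu_k\le N$.

*Step 1: the Blaschke–Potapov product.* The Laplace transforms of the annihilators of $\mathcal T_N$ form a space $\mathbf B_N(H^2_+)^n$; see [2]. The matrix $\mathbf B_N$ is built by imposing one condition at a time. Each condition contributes at most one factor $\mathbf I-\mathbf P+\frac{\mu-\mu_k}{\mu+\mu_k}\mathbf P$, where $\mathbf P$ is an orthogonal projection of rank one. An eigenvalue $\mu$ gives at most $\min(d(\mu),n)$ independent conditions.

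So $\mathbf B_N$ is rational, contractive in the half-plane and unitary on the imaginary axis. It satisfies
$$\mathbf B_N(\mu_k)^T\mathbf v_k=0\quad(\mu_k\le N),\qquad\log|\det\mathbf B_N|\ge-n\Theta_N. \tag{11}$$

*Step 2: its singular values are comparable.* Let $\mathcal R$ be the set of points of the right half-plane with $|\arg\mu|\ge\pi/4$ or $\operatorname{Re}\mu\le\mu_1/2$. Let $\mu\in\mathcal R$, and let $\zeta$ be an eigenvalue or a point of $\Delta_j$ with $j$ large. Then $|\mu-\zeta|\ge c(|\mu|+|\zeta|)$, so
$$G_+(\mu,\zeta)\le\frac{C\operatorname{Re}\mu}{|\zeta|},\qquad|\nabla_\zeta G_+(\mu,\zeta)|\le\frac{C\operatorname{Re}\mu}{|\zeta|^2}. \tag{12}$$

For a unit vector $\mathbf e$, the function $\mathbf A=\mathbf B_N\mathbf e$ is bounded by one. Hence $\log|\mathbf A(\mu)|\le-\int G_+(\mu,\cdot)\,d\nu_{\mathbf A}$. By (11), estimate (6) applies to every large $j$ with $a_{j+1}\le N$. Since $\operatorname{diam}\Delta_j\le Ca_j/j$, (12) gives
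$$\int_{\Delta_j}G_+(\mu,\cdot)\,d\nu_{\mathbf A}\ge\frac1n\sum_{k\in\text{block }j}G_+(\mu,\mu_k)-C\operatorname{Re}\mu\Big(\frac{\varepsilon_j}{a_j}+\frac{m_j}{ja_j}\Big).$$

The errors are summable, by (6) and because $\sum_jm_j/(ja_j)\le C\sum_k\mu_k^{-25/24}$. The eigenvalues below the first usable block, and those of the last incomplete block, contribute at most $C\operatorname{Re}\mu$ to $\Theta_N$. This proves the first of the bounds
$$\|\mathbf B_N(\mu)\|\le e^{-\Theta_N(\mu)+C\operatorname{Re}\mu},\qquad\|\mathbf B_N(\mu)^{-1}\|\le e^{\Theta_N(\mu)+C\operatorname{Re}\mu}\qquad(\mu\in\mathcal R). \tag{13}$$
The second follows from (11) and $\|\mathbf B^{-1}\|\le\|\mathbf B\|^{n-1}/|\det\mathbf B|$.

For $\mu\in\mathcal R$ with $|\mu|\le\omega$, we have $|G_+(\mu,\mu_k)-2\operatorname{Re}\mu/\mu_k|\le C_\omega\operatorname{Re}\mu/\mu_k^2$. Therefore
$$|\Theta_N(\mu)-\tau_N\operatorname{Re}\mu|\le C_\omega\operatorname{Re}\mu. \tag{14}$$
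On the rays $\arg\mu=\pm\pi/4$, put $y=\operatorname{Re}\mu/\mu_k$. Then
$$G_+(\mu,\mu_k)=\frac12\log\frac{1+2y+2y^2}{1-2y+2y^2}\le2y,$$
since the derivative of the middle expression is $(2-4y^2)/(1+4y^4)$. So $\Theta_N(\mu)\le\tau_N\operatorname{Re}\mu$ on these rays.

*Step 3: proof of (i).* Write $\mathbf u=\sum c_ke^{-\mu_kt}\mathbf v_k$ and $\mathbf U(\mu)=\sum c_k\mathbf v_k/(\mu-\mu_k)$. By (11), $\mathbf B_N^T\mathbf U$ has no pole in the right half-plane. It belongs to $(H^2_+)^n$, and on the imaginary axis it has the same $L^2$ norm as $\mathbf U$, namely $\sqrt{2\pi}\|\mathbf u\|$.

Let $\Gamma$ be the boundary of $\{\operatorname{Re}\mu\ge\mu_1/2,\ |\arg\mu|\le\pi/4\}$. On $\Gamma$ we thus have $|\mathbf B_N^T\mathbf U|\le C\|\mathbf u\|$. By Step 2,
$$|\mathbf U(\mu)|\le C\|\mathbf u\|\,e^{(\tau_N+C)\operatorname{Re}\mu}\qquad(\mu\in\Gamma).$$
Inserting this in $\mathbf u(t)=\frac1{2\pi i}\int_\Gamma e^{-\mu t}\mathbf U(\mu)\,d\mu$ proves (i).

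*Step 4: proof of (ii).* Let $\mathbf a$ be an annihilator of $\mathcal T_N$ with norm one. Its transform is $\mathbf B_N\mathbf A_1$, where $\mathbf A_1$ is the transform of a function of norm one. Fix $M,\omega>0$ and set $\sigma=M/\tau_N$.

Apply Plancherel's identity to $\int(e^{-\sigma t}\mathbf a)\cdot(e^{\sigma t}\mathbf z)$. At frequencies of modulus at most $\omega$, use (13) and (14). At the others, use $\|\mathbf B_N\|\le1$ and the derivative of $e^{\sigma t}\mathbf z$. For $N$ large this gives
$$\Big|\int\mathbf a\cdot\mathbf z\Big|\le e^{-\epsilon M+C_\omega M/\tau_N}\|\mathbf z\|_{L^2}+\frac{(1+\sigma)e^M}\omega\|\mathbf z\|_{H^1}.$$
Let $N\to\infty$, then $\omega\to\infty$, then $M\to\infty$. □

## 6 Properties of the estimator

Write $s=f(0)$ and $g=\partial_tf+Lf$. Then
$$\mathcal Of=\mathcal Oe^{-tL}s+\mathcal Sg,\qquad(\mathcal Sg)(t)=\int_0^t\mathcal Oe^{-(t-t')L}g(t')\,dt'.$$
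In this section $\mathcal T_N$ denotes the space of the signals $\mathcal Oe^{-tL}s$ with $s\in V_N$. This only multiplies each component by a constant, so Proposition 2 remains valid.

On $H=L^2(0,T)^n$, let $\mathcal M=I+\lambda^{-1}\mathcal S\mathcal S^*$. For $\mathbf y\in H$, the minimum over $g$ of $\|\mathbf y-\mathcal Sg\|^2+\lambda\|g\|^2$ is $\langle\mathcal M^{-1}\mathbf y,\mathbf y\rangle$, and the residual is $\mathcal M^{-1}\mathbf y$. Problem 1 thus reduces to a least squares problem on a finite dimensional space. It has a solution, and its residual is characterized by
$$\mathcal M\mathbf r_N-\mathbf z\in\mathcal T_N,\qquad\mathbf r_N\perp\mathcal T_N\ \text{ in }H. \tag{15}$$
Since $\mathcal M\ge I$, this implies $\|\mathbf r_N\|\le\|\mathbf z\|$.

*Proof of Theorem 1.* (a) If the reciprocals of distinct positive numbers $\mu$ have a finite sum, the functions $e^{-\mu t}$ do not span a dense subspace of $L^2(0,T)$, for any $T$ [12]. Apply this to the first component.

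(b) By Proposition 2(ii), a regular configuration is interpolating, since $H^1_0(0,T)$ is dense in $L^2(0,T)$ and $\tau_N\to\infty$. Density then follows from Proposition 1.

For given $T$, $\mathbf z$ and $\epsilon$, the condition $\operatorname{dist}(\mathbf z,\bigcup_N\mathcal T_N)<\epsilon$ is open in the configuration. It suffices to impose it for integer $T$ and countably many $\mathbf z$ and $\epsilon$. So the set is a $G_\delta$.

(c) Taking $g=0$ gives $\bar J_T(\hat f_N)\le\operatorname{dist}(\mathbf z,\mathcal T_N)^2\to0$. Both the residual and the misfit then tend to zero. If a subsequence of $\hat f_N(0)$ is bounded, any weak limit $s$ of it satisfies $\mathbf z=\mathcal Oe^{-tL}s$. □

*Proof of Theorem 2.* By Proposition 1, it suffices to consider a regular configuration. We have just seen that it is interpolating. Write $\tau=\tau_N$.

Since $\|e^{-tL}\|\le Ce^{-\mu_1t}$, the kernel of $\mathcal S\mathcal S^*$ is bounded by $Ce^{-\mu_1|t-t'|}$. Hence, uniformly in $T$,
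$$I\le\mathcal M\le CI,\qquad\|\mathcal M\chi-\chi\mathcal M\|\le C\|\chi'\|_\infty \tag{16}$$
for every Lipschitz function $\chi$ of time. Changing the prescribed initial value changes $\mathbf r^0$ by $O(1)$ in $H$. We may therefore assume $\mathbf r^0=\mathcal M^{-1}\mathbf z$.

Fix $\epsilon\in(0,1)$. Let $\chi$ vanish for $t\le(1+\epsilon)\tau$, equal $1$ for $t\ge(1+2\epsilon)\tau$, and be affine in between. By (16), $\mathcal M(\chi\mathbf r^0)=\chi\mathbf z+o(\sqrt T)$.

Approximate $\mathbf z$ uniformly within $\sqrt\epsilon$ by a bounded Lipschitz function, and cut it off to $(0,(1-\epsilon)\tau)$ with ramps of unit length. The result has $H^1$ norm $O(\sqrt T)$. Proposition 2(ii) then gives
$$\operatorname{dist}_H\big((1-\chi)\mathbf z,\mathcal T_N\big)\le C\sqrt{\epsilon T}+o(\sqrt T),$$
with $C$ independent of $\epsilon$. By (15), the difference $\mathbf d=\mathbf r_N-\chi\mathbf r^0$ satisfies
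$$\mathcal M\mathbf d=\mathbf u+\boldsymbol\eta,\qquad\mathbf u\in\mathcal T_N,\qquad\|\boldsymbol\eta\|\le C\sqrt{\epsilon T}+o(\sqrt T).$$
Also $\|\mathbf u\|_H=O(\sqrt T)$, by (16). Since $\mathbf r_N\perp\mathbf u$,
$$\|\mathbf d\|^2\le\langle\mathcal M\mathbf d,\mathbf d\rangle=-\langle\mathbf u,\chi\mathbf r^0\rangle+\langle\boldsymbol\eta,\mathbf d\rangle .$$

If $T\le(1+\epsilon)\tau$, the first term on the right vanishes. Otherwise, Proposition 2(i) shows that the norm of $\mathbf u$ on $((1+\epsilon)\tau,\infty)$ is $o(1)$ times its norm on $(0,\infty)$. It is therefore $o(\|\mathbf u\|_H)$, and that term is $o(T)$. In both cases $\|\mathbf d\|^2\le C\epsilon T+o(T)$.

It remains to replace $\chi$ by $\mathbf 1_{\{t>\tau\}}$. Let $\chi_1$ be a piecewise affine cutoff equal to $1$ on $[\tau,(1+2\epsilon)\tau]$ and supported in $[(1-\epsilon)\tau,(1+3\epsilon)\tau]$. By (16),
$$\|\chi_1\mathbf r^0\|\le\|\mathcal M(\chi_1\mathbf r^0)\|\le\|\chi_1\mathbf z\|+o(\sqrt T)\le C\sqrt{\epsilon T}+o(\sqrt T).$$
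Letting $N\to\infty$ and then $\epsilon\to0$ concludes the proof. □

## 7 Pointwise data on a circular section

The simulation study in [3, Section 3.6] uses pointwise observations on a disc. For a design $\mathbf p_1,\dots,\mathbf p_n$, set $\mathbf v_k=(\phi_k(\mathbf p_i))_i$ and define interpolating designs as in Section 2. Here rotational symmetry replaces the freedom in the shape of the beams.

**Theorem 3.** *Let $\Omega=\{|\mathbf x|<R\}$. Let $L$ be either $-\Delta$, or the operator (1) with parameters $(\alpha\kappa_1,\alpha\kappa_2,\alpha\beta)$, where $\alpha>0$ lies outside a countable set. Then Assumption 2 holds, and for every $n$ almost every design in $\Omega^n$ is interpolating. No design containing the centre is interpolating.*

*Proof.* The eigenfunctions are $R_{q,k}(r)e^{\pm iq\vartheta}$, with $q\ge0$ and $k\ge1$. Comparison with the Laplacian in each angular mode shows that their eigenvalues $\mu_{q,k}$ are of order $q^2+k^2$. The centre sees only $q=0$, and $\sum_k1/\mu_{0,k}<\infty$. The last claim follows as in Theorem 1(a).

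The $\mu_{q,k}$ are pairwise distinct. For equal $q$ this is Sturm–Liouville theory. For different $q$ and $L=-\Delta$, it is Siegel's theorem that Bessel functions of different nonnegative integer orders have no common positive zero [17, §15.28]. For (1), the first term of $\mathbf K$ contributes $-\partial_\vartheta^2$ to $L$, so
$$\mu_{q,k}(\alpha)=q^2+\alpha\big(\mu_{q,k}(1)-q^2\big).$$
Two such functions with different $q$ agree for at most one $\alpha$. Assumption 2 follows. More precisely, $\sum1/\mu_{q,k}$ diverges when $q$ is restricted to any arithmetic progression.

Let $\mathcal A$ be the ring of Laplace transforms of complex $L^2$ functions with compact support in $[0,\infty)$. Its elements are entire, so it has no zero divisors. It acts on sequences by $(Aw)_k=A(\mu_k)w_k$. By duality, a design is interpolating exactly when the sequences $w(\mathbf p_i)=(\phi_k(\mathbf p_i))_k$ are linearly independent over $\mathcal A$. This is ordinary linear independence after extending scalars to the field of fractions.

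Let $r\in(0,R)$ avoid the countably many zeros of the $R_{q,k}$. We claim that the vertices of a regular $Q$-gon on the circle of radius $r$ are independent. Given a relation with coefficients $A_1,\dots,A_Q$, the function $\sum_lA_le^{2\pi ial/Q}$ vanishes at every $\mu_{q,k}$ with $q\equiv a\pmod Q$. It is bounded in the right half-plane, and these zeros violate the Blaschke condition. So it vanishes identically for each $a$, and all $A_l$ are zero.

The set $Z$ of non-interpolating designs is Borel, by the argument for Theorem 1(b). Suppose that it has positive measure. Rotations act continuously on $L^1$. Hence, for $Q$ large, there is a set of designs of positive measure that lie in $Z$ after each $\mathbf p_i$ is rotated by any angle $2\pi l_i/Q$ with $1\le l_i\le n$. Choose one whose radii avoid the zeros above.

For each $i$, the $n$ rotated copies of $\mathbf p_i$ are independent, so they cannot all lie in a span of dimension less than $n$. We can therefore choose one copy of each point in turn, keeping the family independent. This produces an interpolating design in $Z$, a contradiction. □

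## 8 Discussion and future developments

The results explain why time-dependent SR-PDE needs separate information on the initial condition. For an interpolating configuration, a close fit by an exact solution is no evidence for the PDE, since any record admits one. Applying Theorem 1 with $n+1$ beams shows that, generically, exact solutions that fit the data can also take essentially arbitrary values on an unobserved beam.

Theorem 2 quantifies the effect of truncation. When multiplicities are at most $n$, each doubling of the number of free modes adds on average $|\Omega|_{\mathbf K}\log2/(2\pi n)$ to the interpolated stretch. The degeneracy therefore sets in slowly and can be missed in computations.

Some restriction on the beams is necessary. For the operators of Theorem 3, a circular beam centred at the origin sees only radial modes, so no configuration containing it is interpolating. We have not proved Theorem 2 for prescribed shapes such as discs or rectangles, or for pointwise designs. We also do not know whether the Laplacian satisfies Assumption 2 on every smooth planar domain. Finally, our truncation is spectral, and it remains open whether a free initial condition in a Finite Element space produces the same front.

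## Bibliography

[1] E. Arnone, L. Azzimonti, F. Nobile, and L.M. Sangalli. Modeling spatially dependent functional data via regression with differential regularization. *J. Multivariate Anal.*, 170:275–295, 2019.

[2] S.A. Avdonin and S.A. Ivanov. *Families of Exponentials: The Method of Moments in Controllability Problems for Distributed Parameter Systems*. Cambridge University Press, 1995.

[3] L. Azzimonti. *Blood flow velocity field estimation via spatial regression with PDE penalization*. PhD thesis, Politecnico di Milano, 2013.

[4] J.A. Bárcena-Petisco and E. Zuazua. Tracking controllability for the heat equation. arXiv:2310.00314.

[5] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[6] N. Burq and I. Moyano. Propagation of smallness and control for heat equations. arXiv:1912.07402.

[7] A. Enciso, M.Á. García-Ferrero, and D. Peralta-Salas. Approximation theorems for parabolic equations and movement of local hot spots. *Duke Math. J.*, 168:897–939, 2019.

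[8] J. Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Phys. Rev. B*, 17:494–505, 1978.

[9] D. Jerison and G. Lebeau. Nodal sets of sums of eigenfunctions. In *Harmonic Analysis and Partial Differential Equations*, pages 223–239. University of Chicago Press, 1999.

[10] G. Lebeau and L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations*, 20:335–356, 1995.

[11] T. Li and F. Yao. Physics-encoded spatio-temporal regression. arXiv:2410.04170.

[12] W.A.J. Luxemburg and J. Korevaar. Entire functions and Müntz–Szász type approximation. *Trans. Amer. Math. Soc.*, 157:23–37, 1971.

[13] S. Micu and E. Zuazua. On the controllability of a fractional order parabolic equation. *SIAM J. Control Optim.*, 44:1950–1972, 2006.

[14] C.B. Morrey and L. Nirenberg. On the analyticity of the solutions of linear elliptic systems of partial differential equations. *Comm. Pure Appl. Math.*, 10:271–290, 1957.

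[15] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[16] K. Uhlenbeck. Generic properties of eigenfunctions. *Amer. J. Math.*, 98:1059–1078, 1976.

[17] G.N. Watson. *A Treatise on the Theory of Bessel Functions*. Second edition, Cambridge University Press, 1944.
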